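# Minimax Fixed-Budget Best Arm Identification under Parallel Shift with Variance-Quantile Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification with contexts under the *parallel shift* condition of Kato et al. (2023): in every context, the gap between two arms is at most $B$ times their marginal gap. The condition was introduced to make an upper bound match a lower bound. We ask what it is worth to a decision maker who exploits it, and find that it can reduce the minimax simple regret by an unbounded factor. For two arms, we obtain the exact minimax constant. For $K$ arms and $B>1$, the regret is determined by the upper $1/B$-quantiles of the conditional variances and by the hardest pair of arms. This characterization allows an arbitrarily small slack in $B$, and its constants do not depend on $K$, the contexts, or the variances. Some slack is necessary, since approximating the regret at a given $B$ within $K^{1/2-\gamma}$ is NP-hard. Finally, allocations driven by variances alone can lose a factor of order $\sqrt K$.

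## 1 Introduction

In fixed-budget best arm identification (BAI), a decision maker experiments for $T$ rounds and then recommends one of $K$ treatment arms (Bubeck et al., 2011). Kato, Imaizumi, Ishihara and Kitagawa (2023) consider a version in which a context $X$ is observed before each draw and the target is the arm with the highest marginal mean. Their bounds on the worst-case expected simple regret depend on *averages* of the conditional variances $\sigma_a^2(X)$. They propose a two-stage strategy, TS-HIR, whose allocation is computed from these variances.

Their class of models includes the condition

$$
|\mu_a(x)-\mu_b(x)|\le B\,|\bar\mu_a-\bar\mu_b|\qquad\text{for all }a,b,x, \tag{PS}
$$

where $\mu_a(x)$ and $\bar\mu_a$ are the conditional and marginal means of arm $a$. They use (PS) only to remove a term from the variance of an estimator. But (PS) is also information. A set of contexts with probability below $1/B$ cannot reverse the order of two arms, so it can be ignored, however noisy it is. **What is the minimax regret when this information is used?**

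With many arms there is an obstacle. Each arm is noisy on its own set of contexts, and a direct comparison of two arms must ignore both sets. Moreover, (PS) does not define a convex class. It is therefore unclear whether each arm may ignore a fraction $1/B$ of the contexts or only $1/(2B)$.

We show that the answer is $1/B$, and that the cost of a direct comparison is paid only a bounded number of times. Let $R_B$ be the asymptotic minimax regret multiplied by $\sqrt T$. Let $Q_B$ be the sum over arms of the upper $1/B$-quantiles of $\sigma_a^2(X)$, and let $\Gamma_B$ be an explicit variance for the hardest pair. For all $1<B<B'$,

$$
\frac1{16B}\Big(\sqrt{Q_B}+\sqrt{\Gamma_B}\Big)\;\le\;R_B\;\le\;C\Big(\sqrt{Q_{B'}}+\sqrt{\Gamma_B}\Big),
$$

where $C$ depends only on $B'/B$. In particular, no factor of $\log K$ appears.

Our contributions are: (i) this characterization, and a strategy that attains it; (ii) the exact value of $R_B$ for two arms, which shows that the lower bounds of Kato et al. (2023) can fail for a fixed $B$; (iii) a $\sqrt K$ separation from variance-based allocations; and (iv) a hardness result explaining the slack between $B$ and $B'$.

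**Organization.** Section 2 sets up the problem, and Section 3 gives the lower bounds. Section 4 defines the strategy, which Section 5 analyzes. Section 6 contains examples, the hardness result, and related work. The remaining proofs are in the appendices.

## 2 Problem Setting

There are $K\ge2$ arms and a finite context space $\mathcal X$ with a known distribution $\zeta>0$. In each round, the decision maker sees a fresh context $X\sim\zeta$, draws an arm $a$, and observes an outcome from the conditional law of that arm given $X$. After $T$ rounds, an arm $\widehat a_T$ is recommended. The simple regret is $r_T=\max_a\bar\mu_a-\bar\mu_{\widehat a_T}$.

Fix $B\ge1$, a *profile* $\sigma_a(x)>0$, and constants $M>0$ and $\kappa\ge3$.

**Definition 2.1 (Parallel-shift bandit models).** The class $\mathcal P_B$ consists of the models satisfying (PS) in which, for all $a$ and $x$, we have $|\mu_a(x)|\le M$, the conditional variance is at most $\sigma_a^2(x)$, and the conditional fourth central moment is at most $\kappa\sigma_a^4(x)$.

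For a strategy $\pi$, which may be adaptive and randomized and may depend on $T$, define

$$
R_B(\pi)=\limsup_{T\to\infty}\ \sup_{P\in\mathcal P_B}\sqrt T\,\mathbb E_P[r_T],\qquad R_B=\inf_\pi R_B(\pi).
$$

Our lower bounds use only Gaussian models with variances exactly $\sigma_a^2(x)$ and means $O(T^{-1/2})$, and they also hold with $\liminf$. Strategies may use $B$ and the profile. Remark 5.8 treats unknown variances.

**Notation.** We write $\mathbb E^X$ for expectation under $\zeta$, and $\bar\nu_a=\mathbb E^X[\nu_a]$ for any array $\nu=(\nu_a(x))$. An *allocation* is an array $w\ge0$ with $\sum_a w_a(x)=1$ for each $x$. With $\Phi$ the standard normal distribution function, let $c_*=\max_{z>0}z\Phi(-z)\approx0.16997$. All $o(1)$ terms refer to $T\to\infty$ and are uniform over $\mathcal P_B$.

## 3 Lower Bounds for the Worst-case Expected Simple Regret

### 3.1 Recap: Bounds Based on Average Variances

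Theorems 3.4 and 3.7 of Kato et al. (2023) concern *null consistent* strategies, which asymptotically recommend each arm with probability $1/K$ when all marginal means are equal. They state the lower bounds

$$
\frac1{12}\inf_w\max_a\sqrt{\mathbb E^X[\sigma_a^2/w_a]}\qquad\text{and, for }K=2,\qquad\frac1{12}\sqrt{\mathbb E^X[(\sigma_1+\sigma_2)^2]}. \tag{1}
$$

The proofs shift a conditional mean in proportion to $\sigma_a^2(x)/w_a(x)$. When this ratio is very uneven, the shifted model violates (PS). We therefore optimize over admissible shifts only.

### 3.2 Capped Variances and Variance Quantiles

**Definition 3.1.** Let $D_B=\{\delta:\mathcal X\to[-B,B]\,:\,\mathbb E^X[\delta]=1\}$. For $v:\mathcal X\to(0,\infty)$, define

$$
V_B(v)=\Big(\min_{\delta\in D_B}\mathbb E^X[\delta^2/v]\Big)^{-1},\qquad q_B(v)=\max\{\tau:\zeta(v\ge\tau)\ge1/B\}.
$$

Also define

$$
Q_B=\sum_a q_B(\sigma_a^2),\qquad \Gamma_B^{ab}=V_B\big((\sigma_a+\sigma_b)^2\big),\qquad\Gamma_B=\max_{a\ne b}\Gamma_B^{ab}.
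$$

By maximality, $\zeta(v>q_B(v))<1/B$. The next lemma shows that $V_B$ moves from the harmonic mean to the arithmetic mean as $B$ grows.

**Lemma 3.2.**

(a) Choose $c>0$ so that $\delta^*=\min(B,cv)$ has mean one. Then $\delta^*$ attains the minimum defining $V_B(v)$. The weights $\omega=V_B(v)\delta^*/v$ satisfy $\mathbb E^X[\omega^2v]=V_B(v)$, and $\mathbb E^X[\omega\delta]\ge1$ for all $\delta\in D_B$.

(b) We have $V_1(v)=1/\mathbb E^X[1/v]$. Also $V_B(v)\le\mathbb E^X[v]$, with equality exactly when $B\ge\max_x v(x)/\mathbb E^X[v]$.

(c) We have $V_B(v)\ge q_B(v)/B$. If $v\le\tau$ outside a set of probability at most $(1-\gamma)/B$, where $\gamma>0$, then $V_B(v)\le\tau/\gamma^2$.

### 3.3 Lower Bounds for Multi-Armed Bandits

**Theorem 3.3.** Let $\rho_B=\inf_{w>0}\max_aV_B(\sigma_a^2/w_a)$. For every $B\ge1$,

$$
R_B\ge\frac18\sqrt{\rho_B}\ge\frac1{8B}\sqrt{Q_B}.
$$

When $B\ge1/\min_x\zeta(x)$, Lemma 3.2(b) shows that this recovers the first bound in (1), without null consistency.

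### 3.4 Refined Lower Bounds for Pairs of Arms

**Theorem 3.4.** If $K=2$ or $B>1$, then $R_B\ge c_*\sqrt{\Gamma_B}$.

The proofs for this section are in Appendix B.

## 4 The Sieve-Duel Strategy

The strategy is a tournament with two kinds of steps. A *duel* compares two arms directly. A *sieve* shortens a list of arms using only low-variance observations.

### 4.1 Sampling Rule and Duels

To *sample an allocation $w$ for $N$ rounds*, set quotas $N_{a,x}=\lfloor(N-N^{2/3})\zeta(x)w_a(x)\rfloor$ and fill them as contexts arrive. Surplus rounds are ignored. Let $\widehat\mu_a(x)$ be the average of the $N_{a,x}$ observations in cell $(a,x)$. Every step uses fresh observations. If a quota is left unfilled, recommend an arbitrary arm.

A *duel* between $a$ and $b$ samples the Neyman allocation $w_a=\sigma_a/(\sigma_a+\sigma_b)$, $w_b=1-w_a$. Let $\omega$ be the weights of Lemma 3.2(a) for $v=(\sigma_a+\sigma_b)^2$. The duel keeps $a$ if $\mathbb E^X[\omega(\widehat\mu_a-\widehat\mu_b)]>0$, and keeps $b$ otherwise.

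### 4.2 The Sieve

Fix $B'>B$ and set

$$
\varepsilon=\tfrac12(1-B/B'),\qquad n=\lceil12/\varepsilon^2\rceil,\qquad m=\lceil1/\varepsilon\rceil,\qquad k=n^{2m}.
$$

The *noisy set* of arm $a$ is $F_a=\{x:\sigma_a^2(x)>q_{B'}(\sigma_a^2)\}$. It satisfies

$$
\zeta(F_a)<1/B'=(1-2\varepsilon)/B. \tag{2}
$$

For a nonempty set $U$ of arms, let $F_U=\bigcap_{b\in U}F_b$. For $x\notin F_U$, let $b_U(x)$ be the smallest index $b\in U$ with $x\notin F_b$. The contrast

$$
G_{a,U}(\nu)=\sum_{x\notin F_a\cup F_U}\zeta(x)\big(\nu_a(x)-\nu_{b_U(x)}(x)\big)
$$

compares $a$ with a reference pieced together from the low-variance cells of $U$. For a set $S$ of arms, define the seminorm

$$
\|\nu\|_S=\max\{|G_{a,U}(\nu)|:a\in S,\ \emptyset\ne U\subseteq S\}.
$$

**Definition 4.1 (Stable sets).** A set $S$ of at least two arms is *stable* if $\zeta(F_U\setminus F_S)\le\varepsilon/B$ for every $U\subseteq S$ with $|U|\ge|S|/n^2$.

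Thus every sizable part of a stable set covers almost as many contexts as the whole set. Stability does not depend on the means. Given a set $S$, the *sieve* proceeds as follows.

1. Sample the uniform allocation on $S$.
2. Among the arrays on $S$ that satisfy (PS), choose $\nu$ minimizing $\|\nu-\widehat\mu\|_S$.
3. Scan the arms in decreasing order of $\bar\nu_a$. Keep an arm unless it forms a stable set together with some of the arms already kept.

For each ordering of the marginal means, step 2 is a linear program, so the minimum is attained.

### 4.3 The Tournament

Suppose the participating arms have weights $q_1\ge q_2\ge\dots>0$ with sum $Q$, and that $N$ rounds are available.

For $j=0,\dots,J$, place the arms $2^j,\dots,2^{j+1}-1$ at the leaves of a complete binary tree of height $j$. The last tree may have empty leaves. Let $z_J$ be the root of tree $J$. For $j<J$, add a node $z_j$ whose children are $z_{j+1}$ and the root of tree $j$. The budgets are

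$$
\Big\lfloor\frac N{10}\frac{q_{2^j}}Q\Big(\frac32\Big)^h\Big\rfloor\ \text{ for a node at height }h\ge1\text{ of tree }j,\qquad\Big\lfloor\frac N{10}\Big(\frac34\Big)^j\Big\rfloor\ \text{ for }z_j,\ j<J.
$$

Each internal node receives the union of its children's outputs. If this union exceeds a given *capacity*, the node shortens it using its budget. The tournament returns the output of $z_0$.

**The Sieve-Duel (SD) strategy.**

- **Stage 1.** With half the budget, run a tournament of sieves with capacity $k$ and weights $q_{B'}(\sigma_a^2)$.
- **Stage 2.** With the other half, run a tournament of duels on the survivors, with capacity one and all weights equal to $\Gamma_B$. Recommend the winner.

## 5 Asymptotic Minimax Optimality of the SD Strategy

### 5.1 Upper Bounds for the Individual Steps

The *loss* of a step that replaces $S$ by a nonempty $S'\subseteq S$ is $\max_{a\in S}\bar\mu_a-\max_{a\in S'}\bar\mu_a$. The following lemmas are proved in Appendix C.

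**Lemma 5.1 (Duels).** A duel of $N$ rounds between $a$ and $b$ has expected loss at most $(c_*+o(1))\sqrt{\Gamma_B^{ab}/N}$.

The sieve rests on two deterministic facts.

**Lemma 5.2 (Existence of stable sets).** Every set of at least $k$ arms has a stable subset.

**Lemma 5.3 (No reversal).** Let $S$ be stable, and let $\mu$ and $\nu$ satisfy (PS) on $S$. Suppose that one arm both maximizes $\bar\mu$ and minimizes $\bar\nu$ over $S$. Then

$$
\max_{a\in S}\bar\mu_a-\min_{a\in S}\bar\mu_a\le6\varepsilon^{-2}\|\mu-\nu\|_S.
$$

The idea is that many arms of $S$ are nearly tied under both $\mu$ and $\nu$. By (PS), such arms have nearly the same conditional means. Together they act as a single reference arm whose noisy set is, by stability, barely larger than $F_S$.

**Lemma 5.4 (Sieves).** If $k<|S|\le2k$, a sieve of $N$ rounds keeps fewer than $k$ arms. Its expected loss is at most

$$
\big(144\varepsilon^{-2}k^{3/2}+o(1)\big)\sqrt{\max_{a\in S}q_{B'}(\sigma_a^2)/N}.
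$$

**Lemma 5.5 (Tournaments).** Suppose that a step with input $S$ and $N'$ rounds has expected loss at most $(C+o(1))\sqrt{\max_{a\in S}q_a/N'}$. Then the tournament uses at most $N$ rounds and has expected loss at most $(32C+o(1))\sqrt{Q/N}$.

### 5.2 Asymptotic Minimax Optimality

Theorem 3.4 and Lemma 5.1 settle the two-armed case.

**Theorem 5.6 (Two arms).** For $K=2$ and every $B\ge1$,

$$
R_B=c_*\sqrt{V_B\big((\sigma_1+\sigma_2)^2\big)},
$$

and a single duel attains this value.

**Theorem 5.7 (Any number of arms).** Let $1<B<B'$ and $C_\varepsilon=7000\,\varepsilon^{-2}k^{3/2}$. For every $K$, $\mathcal X$, $\zeta$ and profile,

$$
\max\Big\{\frac{\sqrt{Q_B}}{8B},\ c_*\sqrt{\Gamma_B}\Big\}\le R_B\le R_B(\pi^{\rm SD})\le C_\varepsilon\Big(\sqrt{Q_{B'}}+\sqrt{\Gamma_B}\Big).
$$

Tournaments of duels alone give $R_B\le22\sqrt{Q_{4B}}$ and $R_B\le6\sqrt{K\Gamma_B}$.

*Proof.* The lower bounds are Theorems 3.3 and 3.4. The regret of SD is the sum of the losses of its two stages. Lemmas 5.1, 5.4 and 5.5 give

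$$
R_B(\pi^{\rm SD})\le32\cdot144\,\varepsilon^{-2}k^{3/2}\sqrt{2Q_{B'}}+32c_*\sqrt{2k\Gamma_B}.
$$

For duels alone, Lemma 5.5 applies with $C=c_*$ whenever $\Gamma_B^{ab}\le\max(q_a,q_b)$ for all pairs. This holds for $q_a\equiv\Gamma_B$. It also holds for $q_a=16q_{4B}(\sigma_a^2)$. Indeed, $(\sigma_a+\sigma_b)^2\le\max(q_a,q_b)/4$ outside a set of probability less than $1/(2B)$, so Lemma 3.2(c) applies with $\gamma=1/2$. Finally, $32c_*<5.5$. ∎

The constant $C_\varepsilon=\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ is large, and we have not optimized it. The sieve serves to identify the correct quantile level. Section 6.2 shows that this level can change the regret by a factor of $\sqrt K$.

**Remark 5.8 (Unknown variances).** Suppose the variances equal an unknown profile $\sigma^2$, and fix $\gamma>0$. Spend $\lceil T^{2/3}\rceil$ rounds on the uniform allocation. Multiply each cell's sample variance by $1+\gamma$ and round up to a power of $1+\gamma$. By Chebyshev's inequality, the result lies between $\sigma^2$ and $(1+\gamma)^3\sigma^2$ except with probability $O(T^{-2/3})=o(T^{-1/2})$. Only finitely many such profiles can occur, and the model belongs to the class of each. Since $Q_B$ and $\Gamma_B$ are monotone and homogeneous in $\sigma^2$, running our strategies with this estimate preserves every upper bound above within a factor $(1+\gamma)^{3/2}$.

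## 6 Discussion and Related Work

### 6.1 On the Bounds Based on Average Variances

Take $K=2$, $B=2$, $\zeta=(0.9,0.1)$, and $\sigma_1=\sigma_2=(1,\lambda)$ with $\lambda\ge3/2$. Then $\delta^*=(8/9,2)$ and $1/\Gamma_B=8/45+1/(10\lambda^2)$. Hence the duel has $R_B(\pi)<0.41$ for every such $\lambda$. On Gaussian models it is null consistent, because (PS) forces $\mu_1=\mu_2$ when $\bar\mu_1=\bar\mu_2$.

The second bound in (1) equals $\frac1{12}\sqrt{3.6+0.4\lambda^2}$, which exceeds $0.55$ at $\lambda=10$. Both bounds in (1) diverge as $\lambda\to\infty$. They thus require $B$ to be large relative to the profile.

### 6.2 On the Value of Adapting to the Means

Suppose each arm is noisy on its own independent subpopulation. Let $X\in\{0,1\}^K$ have independent Bernoulli($\beta$) coordinates. Set $\sigma_a(x)=1$ if $x_a=1$, and $\sigma_a(x)=1/K$ otherwise.

Then $Q_B=1/K$ for $B<1/\beta$, and $Q_B=K$ otherwise. By Lemma 3.2, $\Gamma_B=O(K^{-2})$ for $B<1/(2\beta-\beta^2)$, and $1/B\le\Gamma_B\le4$ otherwise. For fixed $\beta\in(0,1)$ and $B>1$, Theorem 5.7 gives three regimes as $K$ grows:

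$$
R_B\asymp\begin{cases}K^{-1/2},&B<1/(2\beta-\beta^2),\\ 1,&1/(2\beta-\beta^2)\le B<1/\beta,\\ K^{1/2},&B\ge1/\beta.\end{cases}
$$

In the middle regime, every pair of arms is hard to compare directly. Yet choosing among all $K$ arms is, up to a constant, no harder than choosing between two.

**Proposition 6.1.** In the middle regime, suppose that under Gaussian outcomes the expected number of draws of each arm by $\pi$ does not depend on the means. Then $R_B(\pi)\ge\sqrt K/(12B)$.

This covers all static allocations, and TS-HIR with within-cell sample variances, whatever recommendation rule is used.

### 6.3 On the Slack in $B$

Theorem 5.7 determines the order of $R_B$ whenever $Q_{B'}$ and $Q_B$ are comparable. No efficiently computable formula can do so for every profile unless P = NP.

**Theorem 6.2.** Fix a rational $B>1$. From any graph on $K$ vertices with clique number $r\ge2$, one can construct $\zeta$ and a $K$-armed profile in polynomial time such that

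$$
\frac{\sqrt r}{12B}\le R_B\le17\sqrt r.
$$

Consequently, for every $\gamma\in(0,1/2)$, it is NP-hard to compute a number between $R_B$ and $K^{1/2-\gamma}R_B$.

The exponent $1/2$ is optimal, since $6\sqrt{K\Gamma_B}$ lies between $R_B$ and $36\sqrt K\,R_B$. Proposition 6.1 and Theorem 6.2 are proved in Appendix D.

### 6.4 On the Case $B=1$

We do not characterize the case $B=1$ with $K\ge3$. Our upper bounds still hold there, but the pair lower bound can fail.

Take two equally likely contexts and $\sigma_1=(1,\lambda)$, $\sigma_2=(\lambda,1)$, $\sigma_3=(1,1)$. For every $B>1$, Theorem 3.4 gives $R_B\ge c_*(1+\lambda)$. At $B=1$, one can compare arms 1 and 3 in the first context, and arms 2 and 3 in the second. This estimates both gaps without bias and with variance at most $(8+o(1))/T$. The regret of the empirical best arm is at most the sum of the two absolute errors, so $R_1<6$. Thus $R_B$ can jump by an unbounded factor at $B=1$.

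### 6.5 Related Work

Russac et al. (2021), Kato and Ariu (2021), and Cho and Kallus (2026) study the best marginal arm with contexts at fixed confidence, without (PS). Kim (2026) studies BAI with a baseline shift common to all arms, which is analogous to $B=1$. To our knowledge, the minimax value under (PS) has not been studied before.

Our two-armed result combines known ideas. The constant $c_*$ is that of Gaussian treatment choice (Hirano and Porter, 2009). Adusumilli (2022) shows that Neyman allocation is minimax for two arms without contexts, and we borrow the choice of alternatives under which both arms are equally informative. Lemma 3.2(a) is a hardest-subproblem calculation in the sense of Donoho (1994). Weights of the same capped form appear in de Chaisemartin (2021), for linear estimation under an absolute bound on conditional effects. Crump et al. (2009) trim imprecise contexts and change the estimand. Under (PS), trimming can preserve the sign of the original estimand.

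Without contexts, the dependence on $\sum_a\sigma_a^2$ is known in the PAC setting (Zhou and Tian, 2022), and our tournament resembles their grouping of arms by variance. Geometrically growing budgets come from noisy knockout tournaments (Feige et al., 1994) and median elimination (Even-Dar et al., 2006). The sieve uses two standard devices, minimum-distance fitting and a density increment. The main new ingredient is Lemma 5.3.

## 7 Conclusion

Under parallel shift, the minimax simple regret is governed by quantiles of the conditional variances and by the hardest pair of arms. We obtained the exact value for two arms and, for $B>1$, bounds for any number of arms that match up to constants and a slack in $B$. Two questions remain open: whether $C_\varepsilon$ can be made polynomial in $1/\varepsilon$, and the order of $R_1$ for $K\ge3$.

## Appendix A. Preliminaries

All lower-bound models are Gaussian with variances $\sigma_a^2(x)$. Their means are $O(T^{-1/2})$, so they are bounded by $M$ for large $T$.

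**Change of measure.** Let $T_{a,x}$ count the draws of arm $a$ in context $x$. For models $P,P'$ with means $\mu,\mu'$, the chain rule gives the divergence between the laws of the whole experiment (see Kaufmann et al., 2016):

$$
\mathrm{KL}(P,P')=\sum_{a,x}\mathbb E_P[T_{a,x}]\,\frac{(\mu_a(x)-\mu'_a(x))^2}{2\sigma_a^2(x)}. \tag{3}
$$

By Pinsker's inequality, the probabilities of any event under $P$ and $P'$ differ by at most $\sqrt{\mathrm{KL}(P,P')/2}$.

**Padding.** Let $B>1$ and $t>0$. Suppose an array on a set $S$ of arms satisfies (PS) and has entries in $[-Bt,Bt]$. Give every other arm the constant mean $-L$, where $L=B(B+1)t/(B-1)$.

The conditional and marginal gaps between an arm of $S$ and an added arm lie in $[L-Bt,L+Bt]$. Since $L+Bt=B(L-Bt)$, the extended array satisfies (PS). Since $L-Bt\ge t$, recommending an added arm costs at least $t$.

## Appendix B. Proofs of the Lower Bounds

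### B.1 Proof of Lemma 3.2

(a) The constant $c$ exists by continuity. For $\delta\in D_B$,

$$
\mathbb E^X\big[(\delta^*/v)(\delta-\delta^*)\big]=\mathbb E^X\big[(\delta^*/v-c)(\delta-\delta^*)\big]\ge0.
$$

Indeed, $\delta^*/v\le c$, and wherever this is strict we have $\delta^*=B\ge\delta$. Thus $\mathbb E^X[\delta\delta^*/v]\ge\mathbb E^X[\delta^{*2}/v]$. Cauchy–Schwarz now shows that $\delta^*$ is a minimizer, and both claims about $\omega$ follow.

(b) The set $D_1$ contains only the constant $1$. In general, $1\le\mathbb E^X[\delta^2/v]\,\mathbb E^X[v]$ for $\delta\in D_B$, with equality exactly at $\delta=v/\mathbb E^X[v]$.

(c) For the first claim, take $\delta=\mathbf 1_F/\zeta(F)$ with $F=\{v\ge q_B(v)\}$. For the second, let $F$ be the exceptional set. Every $\delta\in D_B$ has $\mathbb E^X[\delta\mathbf 1_{F^c}]\ge\gamma$, so $\mathbb E^X[\delta^2/v]\ge\mathbb E^X[\delta^2\mathbf 1_{F^c}]/\tau\ge\gamma^2/\tau$. ∎

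### B.2 Proof of Theorem 3.3

By continuity and compactness,

$$
1/\rho_B=\max_{w\ge0}\min_a\min_{\delta\in D_B}\mathbb E^X[\delta^2w_a/\sigma_a^2], \tag{4}
$$

where $w$ ranges over allocations. Let $P_0$ have all means zero, and put $w_a(x)=\mathbb E_{P_0}[T_{a,x}]/(T\zeta(x))$. By (4), some $a$ and $\delta\in D_B$ satisfy $\mathbb E^X[\delta^2w_a/\sigma_a^2]\le1/\rho_B$.

Let $P_\pm$ have $\mu_a=\pm t\delta$ and all other means zero, where $t=\frac12\sqrt{\rho_B/T}$. Both models satisfy (PS), and (3) gives $\mathrm{KL}(P_0,P_\pm)\le1/8$. Therefore

$$
P_+(\widehat a_T\ne a)+P_-(\widehat a_T=a)\ge1-\tfrac14-\tfrac14.
$$

Each of these errors costs $t$, so one model has expected regret at least $t/4=\frac18\sqrt{\rho_B/T}$.

For the second inequality, take any allocation $w$. Some arm has $\mathbb E^X[w_a]\le q_B(\sigma_a^2)/Q_B$. Let $F=\{\sigma_a^2\ge q_B(\sigma_a^2)\}$ and $\delta=\mathbf 1_F/\zeta(F)\in D_B$. Then $\mathbb E^X[\delta^2w_a/\sigma_a^2]\le B^2/Q_B$. By (4), $\rho_B\ge Q_B/B^2$. ∎

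### B.3 Proof of Theorem 3.4

Fix $a\ne b$, put $s=\sigma_a+\sigma_b$, and let $\delta^*$ be the minimizer for $v=s^2$. Define $P_\pm$ by

$$
\mu_a=\pm t\delta^*\sigma_a/s,\qquad\mu_b=\mp t\delta^*\sigma_b/s.
$$

If $K\ge3$, pad the other arms. Since $\mu_a-\mu_b=\pm t\delta^*$, both models satisfy (PS). The sum of their expected regrets is at least $t\,[P_+(\widehat a_T\ne a)+P_-(\widehat a_T=a)]$.

Consider $T$ independent pairs $(X_i,Z_i)$ with $Z_i\mid X_i\sim\mathcal N(\pm t\delta^*(X_i)/s(X_i),1)$. Any strategy can be simulated from these pairs without knowing the sign. In round $i$, arm $a$ returns $\sigma_a(X_i)Z_i$ and arm $b$ returns $-\sigma_b(X_i)Z_i$. The other arms have the same known laws under both models.

Given the contexts, the Neyman–Pearson lemma bounds the sum of the two error probabilities below by $2\Phi(-t\sqrt I)$, where $I=\sum_i\delta^*(X_i)^2/s(X_i)^2$. The function $y\mapsto\Phi(-\sqrt y)$ is convex, and $\mathbb E[I]=T/\Gamma_B^{ab}$. Hence one model has expected regret at least $t\,\Phi\big(-t\sqrt{T/\Gamma_B^{ab}}\big)$. Maximizing over $t$ and over the pair proves the theorem. ∎

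## Appendix C. Proofs of the Upper Bounds

Each of our strategies has a number of steps that does not grow with $T$, and each step has length proportional to $T$. By Hoeffding's inequality, some quota is left unfilled with probability at most $\exp(-\Omega(T^{1/3}))$. Since $r_T\le2M$, this event is negligible.

Drawing the outcomes for each step and cell in advance, we may therefore analyze the version in which all quotas are filled. Given the earlier steps, the $\widehat\mu_a(x)$ are then independent and unbiased, with variances at most $\sigma_a^2(x)/N_{a,x}$.

### C.1 Proof of Lemma 5.1

By symmetry, assume $\Delta=\bar\mu_a-\bar\mu_b>0$. By (PS), $(\mu_a-\mu_b)/\Delta\in D_B$. Lemma 3.2(a) shows that the duel's statistic has mean at least $\Delta$. Its centered part $W$ satisfies

$$
N\operatorname{Var}(W)\le(1+o(1))\,\mathbb E^X[\omega^2(\sigma_a+\sigma_b)^2]=(1+o(1))\,\Gamma_B^{ab}.
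$$

The expected loss is at most $\Delta\,\mathbb P(W\le-\Delta)$.

Take any sequence of models. Pass to a subsequence on which $\sqrt N\Delta\to z\in[0,\infty]$ and $N\operatorname{Var}(W)\to V\le\Gamma_B^{ab}$. If $z=0$, then $\sqrt N\Delta\,\mathbb P(W\le-\Delta)\to0$ trivially. Otherwise, if $z=\infty$ or $V=0$, the same conclusion follows from Chebyshev's inequality.

In the remaining case, $W$ is a sum of at most $N$ independent centered terms with fourth moments $O(N^{-4})$. Lyapunov's central limit theorem gives the limit $z\Phi(-z/\sqrt V)\le c_*\sqrt{\Gamma_B^{ab}}$. ∎

### C.2 Proof of Lemma 5.2

Suppose that $|S_0|\ge n^{2m}$ and that $S_0$ has no stable subset. We construct $S_0\supseteq S_1\supseteq\dots\supseteq S_m$ with $|S_i|\ge n^{2(m-i)}$.

For $i<m$, the set $S_i$ has at least two arms and is not stable. So it has a subset $S_{i+1}$ with $|S_{i+1}|\ge|S_i|/n^2$ and $\zeta(F_{S_{i+1}})>\zeta(F_{S_i})+\varepsilon/B$. Then $S_m$ is nonempty and $\zeta(F_{S_m})>m\varepsilon/B\ge1/B$, contradicting (2). ∎

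### C.3 Proof of Lemma 5.3

Let $D$ be the larger of the ranges (maximum minus minimum) of $\bar\mu$ and $\bar\nu$ on $S$. Cut the span of each into $n$ intervals of length at most $D/n$. By pigeonhole, there is $U\subseteq S$ with $|U|\ge|S|/n^2$ on which both ranges are at most $D/n$. Let $b$ be the smallest index in $U$.

Fix $c\in S$ and put $F=F_c\cup F_U$. Since $F_S\subseteq F_c$, stability and (2) give

$$
\zeta(F)\le\zeta(F_c)+\zeta(F_U\setminus F_S)\le(1-\varepsilon)/B.
$$

Now write

$$
G_{c,U}(\mu)=(\bar\mu_c-\bar\mu_b)-\mathbb E^X[(\mu_c-\mu_b)\mathbf 1_F]+\sum_{x\notin F}\zeta(x)\big(\mu_b(x)-\mu_{b_U(x)}(x)\big).
$$

By (PS), the second term has absolute value at most $(1-\varepsilon)|\bar\mu_c-\bar\mu_b|$. In the third term, $b_U(x)=b$ unless $x\in F_b$. Its absolute value is therefore at most $\zeta(F_b)\,BD/n\le D/n$.

The same reasoning applies to $\nu$. Hence there are $\theta_c,\theta'_c\in[\varepsilon,2]$ with

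$$
\big|\theta_c(\bar\mu_c-\bar\mu_b)-\theta'_c(\bar\nu_c-\bar\nu_b)\big|\le h:=\|\mu-\nu\|_S+2D/n. \tag{5}
$$

Let $a$ maximize $\bar\mu$ and minimize $\bar\nu$. Put $p=\bar\mu_a-\bar\mu_b\ge0$ and $p'=\bar\nu_b-\bar\nu_a\ge0$. Taking $c=a$ in (5) gives $p+p'\le h/\varepsilon$.

For any $c\in S$, we have $\bar\nu_b-\bar\nu_c\le p'$, so (5) gives $\theta_c(\bar\mu_b-\bar\mu_c)\le h+2p'$. Consequently,

$$
\bar\mu_a-\bar\mu_c\le p+\frac{h+2p'}\varepsilon\le\frac{h+2(p+p')}{\varepsilon}\le\frac{3h}{\varepsilon^2}.
$$

Likewise, $\bar\mu_c-\bar\mu_b\le p$ gives $\theta'_c(\bar\nu_c-\bar\nu_b)\le h+2p$, and so $\bar\nu_c-\bar\nu_a\le3h/\varepsilon^2$.

Since $n\ge12/\varepsilon^2$, we conclude that $D\le3h/\varepsilon^2\le3\varepsilon^{-2}\|\mu-\nu\|_S+D/2$. This proves the lemma. ∎

### C.4 Proof of Lemma 5.4

The first arm scanned is kept. The kept set has no stable subset, since the last-scanned member of such a subset would have been dropped. By Lemma 5.2, fewer than $k$ arms are kept.

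Let $a$ be a best arm of $S$. If $a$ is kept, the loss is zero. Otherwise, $a$ belongs to a stable set $S'$ whose other members were scanned earlier and kept. On $S'$, arm $a$ maximizes $\bar\mu$ and minimizes $\bar\nu$. Also $\|\cdot\|_{S'}\le\|\cdot\|_S$, and the true array $\mu$ is feasible in step 2. Lemma 5.3 therefore bounds the loss by

$$
6\varepsilon^{-2}\|\mu-\nu\|_S\le12\varepsilon^{-2}\|\widehat\mu-\mu\|_S. \tag{6}
$$

Let $q=\max_{b\in S}q_{B'}(\sigma_b^2)$. For $b\in S$ and $x\notin F_b$, put $W_{b,x}=\zeta(x)(\widehat\mu_b(x)-\mu_b(x))$. These variables are independent and centered, and

$$
\sum_{b,x}\mathbb E[W_{b,x}^2]\le(1+o(1))\,|S|^2q/N.
$$

The quantity $\|\widehat\mu-\mu\|_S$ is the maximum of at most $2|S|2^{|S|}\le e^{2|S|}$ linear combinations of them, with coefficients in $\{0,\pm1\}$.

Symmetrization costs a factor of two. Conditionally on the $W_{b,x}$, the expected maximum of $\ell$ Rademacher sums with such coefficients is at most $\sqrt{2\log\ell\cdot\sum W_{b,x}^2}$. With Jensen's inequality,

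$$
\mathbb E\|\widehat\mu-\mu\|_S\le(4+o(1))\,|S|^{3/2}\sqrt{q/N}\le(12+o(1))\,k^{3/2}\sqrt{q/N}.
$$

Substituting into (6) completes the proof. ∎

### C.5 Proof of Lemma 5.5

Monotonicity of the weights gives $\sum_j2^jq_{2^j}\le2Q$ and $q_{2^j}\le2^{-j}Q$. Tree $j$ has $2^{j-h}$ nodes at height $h$. The total budget is thus at most

$$
\frac N{10}\Big(\sum_j\frac{2^jq_{2^j}}Q\sum_{h\ge1}(3/4)^h+\sum_{j\ge0}(3/4)^j\Big)\le\frac N{10}(6+4)=N.
$$

Follow the fixed path from the leaf of a best participating arm to $z_0$. Each node's input contains the preceding node's output, so the total loss is at most the sum of the losses on this path.

Every arm in tree $j$ or below $z_j$ has weight at most $q_{2^j}$. A node at height $h$ of a tree therefore has expected loss at most $(C+o(1))\sqrt{10Q/N}\,(2/3)^{h/2}$. For $z_j$ with $j<J$, the same bound holds with $j$ in place of $h$. Finally,

$$
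\sqrt{10}\,\Big(\sum_{h\ge1}(2/3)^{h/2}+\sum_{j\ge0}(2/3)^{j/2}\Big)<32.\qquad∎
$$

## Appendix D. Proofs for Section 6

### D.1 Proof of Proposition 6.1

Choose arms $a\ne b$ whose expected numbers of draws sum to at most $2T/K$. The set $F=\{x_a=1\}\cup\{x_b=1\}$ has probability at least $1/B$, so $\delta=\mathbf 1_F/\zeta(F)\in D_B$. Define $P_\pm$ by

$$
\mu_a=\pm t\delta\,\mathbf 1\{x_a=1\},\qquad\mu_b=\mp t\delta\,\mathbf 1\{x_a=0\},
$$

and pad the other arms. Then $\mu_a-\mu_b=\pm t\delta$, so (PS) holds.

The two models differ only in cells of variance one. By (3), $\mathrm{KL}(P_+,P_-)\le4B^2t^2T/K$. For $t=\frac1{2B}\sqrt{K/(2T)}$, Pinsker's inequality gives $P_+(\widehat a_T\ne a)+P_-(\widehat a_T=a)\ge1/2$. One model then has expected regret at least $t/4\ge\sqrt{K/T}/(12B)$. ∎

### D.2 Proof of Theorem 6.2

Identify the arms with the vertices. Call a cell *quiet* if $\sigma_a(x)=K^{-5}$ and *noisy* if $\sigma_a(x)=1$. Use the following contexts.

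- A context $x_0$ of probability $1-1/B$, in which all arms are quiet.
- For each nonadjacent pair $e$, a context $x_e$ of probability $1/(BK^3)$, in which exactly the two arms of $e$ are quiet.
- One context with the remaining probability, in which all arms are noisy.

The contexts $x_e$ have total probability at most $1/(2BK)$.

**Upper bound.** For nonadjacent $a,b$, we have $(\sigma_a+\sigma_b)^2=4K^{-10}$ outside a set of probability $(1-K^{-3})/B$. By Lemma 3.2(c), $\Gamma_B^{ab}\le4K^{-4}$.

While two nonadjacent arms remain, run a duel of $\lfloor T/(2K)\rfloor$ rounds between them and remove the loser. There are fewer than $K$ such duels. By Lemma 5.1, their total expected loss is at most $(c_*\sqrt{8/K}+o(1))/\sqrt T$.

The survivors form a clique, so there are at most $r$ of them. Since $\Gamma_B\le4$, a tournament of duels with the other half of the budget loses at most $(32c_*\sqrt{8r}+o(1))/\sqrt T$. Adding the two losses gives $R_B\le17\sqrt r$.

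**Lower bound.** Let $S$ be a clique of size $r$, and put $t=\sqrt{2r/T}/(4B)$. Under $P_0$, all arms in $S$ have conditional mean zero. For $a\in S$, obtain $P_a$ from $P_0$ by making the following change in each context $x\ne x_0$.

- If $a$ is noisy at $x$, set $\mu_a(x)=Bt$.
- If $a$ is quiet at $x$, set $\mu_b(x)=-Bt$ for all $b\in S\setminus\{a\}$.

Pad the arms outside $S$ identically in all these models.

Under $P_a$, the arms of $S\setminus\{a\}$ have identical means, and $\mu_a-\mu_b=Bt\,\mathbf 1\{x\ne x_0\}$ for each of them. Hence (PS) holds, and every recommendation other than $a$ costs at least $t$.

Because $S$ is a clique, at most one of its arms is quiet in any context other than $x_0$. So only noisy cells are changed, and the second case arises only in the contexts $x_e$. By (3),

$$
\sum_{a\in S}\mathrm{KL}(P_0,P_a)\le\frac{B^2t^2}2\sum_{a\in S}\Big(\sum_x\mathbb E_{P_0}[T_{a,x}]+\frac T{2BK}\Big)\le B^2t^2T.
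$$

Pinsker's and Jensen's inequalities give

$$
\frac1r\sum_{a\in S}P_a(\widehat a_T=a)\le\frac1r+\sqrt{\frac{B^2t^2T}{2r}}\le\frac34.
$$

Thus some $P_a$ has expected regret at least $t/4\ge\sqrt{r/T}/(12B)$.

**Hardness.** Zuckerman (2007) proves that, for every $\eta>0$, it is NP-hard to approximate the clique number of a $K$-vertex graph within a factor $K^{1-\eta}$. By the two bounds above, a number between $R_B$ and $K^{1/2-\gamma}R_B$ determines $r$ within a factor $O(K^{1-2\gamma})$. Computing such a number is therefore NP-hard. ∎
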